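# Fractional Packing and Covering with Many Blocks in About √m Calls per Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Plotkin, Shmoys & Tardos solve a fractional packing problem with $m$ constraints and width $\rho$ over a product of $k$ convex blocks with $O(\epsilon^{-2}\rho\log(m/\epsilon)+k\log(\rho/\epsilon))$ calls to an optimization subroutine for one block. When the error $\epsilon$ is small, the best known bound has been that of cutting-plane methods, which make about $m$ calls per block.

We give a randomized algorithm that, with exact subroutines, is expected to make $k\sqrt m+m^{O(1)}$ calls, up to a factor polylogarithmic in $km\rho/\epsilon$. It applies to packing, covering and general constraints. For inverse-polynomial accuracy and polynomial width, it saves a factor of about $\sqrt m$ over cutting planes when $k$ is a sufficiently large power of $m$. We also show that $\Omega(k\sqrt{m/\log k})$ calls are necessary for packing problems of width at most 3, when $m$ is even, $256\ln k\le m\le k$ and $\epsilon\le 1/(2km)$.

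## 1 Introduction

Let $P=P^1\times\cdots\times P^k$ be a product of compact convex sets, which we call *blocks*, and let $Ax=\sum_\ell A^\ell x^\ell\le b$ be $m$ inequalities that couple them. The problem is to decide whether some $x\in P$ satisfies these inequalities. The blocks are available only through the following subroutine:

$$\text{given }\ell\text{ and }y\ge0,\text{ find }x^\ell\in P^\ell\text{ that minimizes }y^tA^\ell x^\ell.\tag{1}$$

In a *fractional packing problem*, $A\ge0$, $b>0$, and $P$ lies in the nonnegative orthant. A *fractional covering problem* has the same data with the inequalities reversed. For example, the blocks may be jobs that compete for $m$ machines, or bidders who compete for $m$ goods. A packing solution is *$\epsilon$-approximate* if $Ax\le(1+\epsilon)b$, and the *width* is $\rho=\max_i\max_{x\in P}a_ix/b_i$. A *relaxed decision procedure* returns an $\epsilon$-approximate solution or establishes that there is no exact one.

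The main theorem of Plotkin, Shmoys & Tardos, in its version for products [22, Theorem 2.7], gives such a procedure with $O(\epsilon^{-2}\rho\log(m/\epsilon)+k\log(\rho/\epsilon))$ expected calls to (1). Later Lagrangean methods removed the dependence on $\rho$ [13, 21, 3] and allowed mixed constraints in cyclic block order [18], but they retain the factor $\epsilon^{-2}$. The alternative, already discussed in [22], is to apply a cutting-plane method such as Vaidya's [23] to the dual. Its dependence on $\epsilon$ is logarithmic, but it has about $m$ iterations, and each of them calls every block.

This paper shows that about $\sqrt m$ calls per block suffice, apart from an additive term that is polynomial in $m$ (Theorem 4.1). Figure 1 compares the bounds; $O^*$ hides a fixed power of $\log(2km\rho/\epsilon)$.

| Method | Calls to (1) |
|---|---|
| Plotkin, Shmoys & Tardos [22] | $O^*(k+\rho\epsilon^{-2})$ |
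| Resource sharing [21, 3] | $O^*((k+m)\epsilon^{-2})$ |
| Cutting planes [23] | $O^*(km)$ |
| Theorem 4.1 | $O^*(k\sqrt m+m^{O(1)})$ |
| Theorem 5.2 ($m$ even, $256\ln k\le m\le k$, $\epsilon\le1/(2km)$) | $\Omega(k\sqrt{m/\log k})$ |

Figure 1: Bounds for fractional packing over $k$ blocks.

Suppose that $k$ is a sufficiently large fixed power of $m$, and that $\rho/\epsilon$ is polynomially bounded. If $\rho\ge k$, as in the scheduling formulations of [22], then the new bound improves on all three earlier ones by a polynomial factor as soon as $\epsilon\le m^{-1/3}$. For $\epsilon\le1/(2km)$ it is optimal up to logarithmic factors. The result does not improve the known bounds when there are few blocks. The exponents in the additive term and in the logarithmic factor are large, and we make no claim of practical efficiency.

Several related results concern other settings. Klein & Young [17] show that the factor $\epsilon^{-2}$ is unavoidable when $m$ is large relative to $\rho\epsilon^{-2}$. Woodworth & Srebro [24] determine the complexity of minimizing a sum of convex functions when the dimension is unrestricted. Dong et al. [11] improve on cutting planes when each block involves a small known set of constraints. For an explicit linear program, Lee & Sidford [19] need a number of iterations close to the square root of the rank, and Diakonikolas & Kornowski [10] solve packing and covering programs with about $1/\epsilon$ matrix-vector products. Both use the whole matrix, which (1) does not provide.

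The idea of the algorithm is as follows. The dual objective is a sum of $k$ convex functions of $m$ variables. In one *pass*, we evaluate each term at a few random points near the current point, and thereby learn how far it is from being linear there. We then sample a small number of terms accordingly. This gives a lower model of the sum that is cheap to evaluate and is accurate near the current point. We move a fraction of about $1/\sqrt m$ of the way toward a center of the model. A pass is wasted only if it moves this center by about $\sqrt m$, and the total movement of the center is controlled by the mean width of the region being searched. By changing coordinates, we keep that mean width at $O^*(m)$.

Many of the ingredients have earlier sources. Solving a problem through a small sample of its constraints goes back to Clarkson [9], and scoring terms by their values at random points is used by Jambulapati, Lee, Liu & Sidford [15]. Our averaging scheme is a form of the ball-oracle acceleration of Carmon et al. [7], which was applied with one pass per ball in [8]. Our center is a variant of the Steiner point, and the bound on its movement follows Bubeck et al. [5]. Bullins et al. [6] show that a feasible set much smaller than a Euclidean ball permits faster first-order methods. The change of coordinates combines matrix multiplicative weights [1] with theorems of Milman [20] and Bizeul & Klartag [2]. The lower bound adapts the wall of Bubeck et al. [4], and hides the links of a chain in random terms, as in [8].

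We use exact real arithmetic, allow Gaussian sampling and matrix diagonalization, and count only subroutine calls.

## 2 The Convex Sum Problem

We first treat the following problem.

SUM: minimize $F=f_1+\cdots+f_k$ over $\mathbf R^m$ to within $\eta\in(0,1)$, where each $f_\ell$ is convex and $\Gamma$-Lipschitz, $\Gamma\ge1$, and $F$ has a minimizer of norm at most $\Gamma$.

A *call* returns a *tangent* of one $f_\ell$ at one point, that is, an affine minorant that agrees with $f_\ell$ there.

Let $\Lambda=\lceil c\ln(2km\Gamma/\eta)\rceil$, where $c$ is a sufficiently large absolute constant. In Sections 2 and 3, $O^*$ hides a fixed power of $\Lambda$, and poly denotes a fixed power of $m\Lambda$. A quantity is *negligible* if it is $e^{-\Omega(\Lambda^2)}$. All of our parameters and their reciprocals are $e^{O(\Lambda)}$. Hence, by Cauchy–Schwarz, an event of negligible probability contributes a negligible amount to each expectation below. A step succeeds *with high probability* if it fails with probability at most $k\cdot\mathrm{poly}\cdot e^{-\Lambda/10}$. There will be poly such steps, so they all succeed with probability at least $0.9$.

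**Tools.** Let $\mathbf B$ be the Euclidean unit ball and $\xi$ a standard Gaussian vector. For a convex set $K$, write $\|y\|_K=\inf\{t>0:y\in tK\}$. The *mean width* $w(K)=\mathbf E\max_{y\in K}\xi\cdot y$ is invariant under translation. We use four known facts.

(F1) If $\Sigma\preceq\Sigma'$ and $h$ is convex, then $\mathbf Eh(\Sigma^{1/2}\xi)\le\mathbf Eh(\Sigma'^{1/2}\xi)$. A 1-Lipschitz function of $\xi$ has variance at most 1, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

(F2) Consider a random 1-Lipschitz function with values in $[-r,r]$ on a set of diameter at most $r$ in $\mathbf R^n$, where $0<\zeta<1\le r$. With high probability, the average of $O(r^2\zeta^{-2}(n\log(2r/\zeta)+\Lambda))$ independent copies is uniformly within $\zeta$ of its expectation. This is Hoeffding's inequality applied on a net.

(F3) Suppose that a convex body is given by a weak membership oracle, with known inner and outer balls. One can minimize a Lipschitz convex function over it to within $\zeta$, using approximate function values [14]. With high probability, one can also estimate the covariance matrix of its uniform distribution to within a factor of 2 in the order $\preceq$, by sampling [12]. The number of queries and their precision in bits are polynomial in the dimension, $\Lambda$, and the logarithms of the other parameters.

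(F4) There is an absolute constant $c_0\ge1$ with the following property. If the uniform distribution on a convex body $K\subset\mathbf R^m$, not necessarily symmetric, has mean 0 and covariance $I$, then
$$\mathbf E\|\xi\|_K\le\beta/2\quad\text{and}\quad w(K)\le\beta m/2,\qquad\text{where }\beta=c_0\log_2^{c_0}(2m).$$
The first bound is due to Bizeul & Klartag [2] and the second to Milman [20]; see [2] for both in this generality.

**Lemma 2.1** Let $K$ be closed and convex with $\Pr[\xi\in K]\ge0.9$. Then $\mathbf B\subseteq K$. Furthermore, for any vector $u$ and matrix $U$ with $\|u\|\le1$ and $\|U\|\le2$, the probability that $u+U\xi\notin\frac\Lambda2K$ is negligible.

*Proof:* If $K$ omitted a point of $\mathbf B$, then it would lie in a halfspace of Gaussian measure less than $0.85$. Thus $\|\cdot\|_K$ is 1-Lipschitz. Its median is at most 1, so its mean is at most 2. By (F1), $\|U\xi\|_K$ has mean at most 4 and is 2-Lipschitz in $\xi$. The tail bound in (F1) completes the proof. ∎

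**Normalized Problems.** We fix the parameters
$$\kappa=\Lambda^{-9},\quad\delta=\frac{\kappa^2}{160},\quad T=\lceil\delta^{-2}\ln(2m)\rceil,\quad\lambda=\beta\Lambda^{10},\quad W=\frac{4\sqrt T\lambda\beta m}{\kappa},\quad R=4W,$$
$$\alpha=\frac{\kappa}{8\sqrt m},\quad\nu=\frac1{2000},\quad\mu=\frac{\alpha\nu\delta}8,\quad\omega=k^{-1/8},\quad\Gamma_0=\frac{20\Lambda R}{\kappa\omega}.$$
Note that $T=O^*(1)$, $W=O^*(m)$ and $\Gamma_0=k^{1/8}\mathrm{poly}$.

A convex function is *cheap* if its value at $y$ can be found to within $\zeta$ with a number of calls that is $k^{1/4}\mathrm{poly}$ times a polynomial in $\log((2+\|y\|)/\zeta)$. Each cheap function below is a maximum of poly functions that are built directly from the $f_\ell$, so these polynomials do not grow as the algorithm proceeds.

We allow invertible affine changes of the variable, and increasing affine changes of the function values. The problem is *normalized* if the following conditions hold in the current coordinates.

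(N1) $F\ge0$, and $\Pr[F(\xi)\le1]\ge0.9$.

(N2) We have a convex body $Q\supseteq\{F\le1\}$ with $w(Q)\le W$. It is the intersection of an ellipsoid with poly sets $\{\phi\le2\}$, where each $\phi$ is cheap and is at most 1 on $\{F\le1\}$.

(N3) Each $f_\ell$ is $e^\Lambda$-Lipschitz.

The *gap* is the length of the interval of values $[0,1]$, measured in the original units. For the rest of this section the problem is normalized.

Lemma 2.1 gives $\mathbf B\subseteq\{F\le1\}\subseteq Q$. Since $w(Q)\ge\|y\|/\sqrt{2\pi}$ for each $y\in Q$, we also have $Q\subseteq3W\mathbf B$. If $\phi(0)\le1$ and $\phi(y)\le2+\zeta$, then $\phi(y/(1+\zeta))\le2$. Hence approximate values provide a weak membership oracle for $Q$.

**Restricting the Terms.** We first replace the terms by ones of polynomial slope. Call each $f_\ell$ at 0, and let $D_\ell\ge0$ be $f_\ell$ minus the tangent obtained. Then $F(y)=F(0)+g\cdot y+\sum_\ell D_\ell(y)$ for a known vector $g$. Since $0\le F\le1$ on $\mathbf B$, we have $\|g\|\le1$, and $D_\ell\le2$ on $\mathbf B$.

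Let $s=200R$. An affine function $a\le D_\ell$ is *admissible* if $a(0)\ge-s$. Let $D_\ell^\circ$ be the supremum of the admissible functions, and put $F^\circ(y)=F(0)+g\cdot y+\sum_\ell D^\circ_\ell(y)$.

**Lemma 2.2** (a) $0\le D^\circ_\ell\le D_\ell$, and $D^\circ_\ell$ is $(s+2)$-Lipschitz.
(b) If $\|y\|\le R$ and $F^\circ(y)\le0.7$, then $F(y/1.01)\le0.8$.
(c) With $O(\Lambda+\log((2+\|y\|)/\zeta))$ calls we can find an admissible $a$ with $a(y)\ge D^\circ_\ell(y)-\zeta$.

*Proof:* The zero function is admissible. An admissible function is at most 2 on $\mathbf B$, so its slope is at most $s+2$. This proves (a).

For (b), note that $D^\circ_\ell(y)\le1+R<0.01s$. Let $a$ be a tangent of $D_\ell$ at $y/1.01$. If $a(0)<-s$, then $sa/|a(0)|$ is admissible, equals $-s$ at 0, and is nonnegative at $y/1.01$. Its value at $y$ is then at least $0.01s$, which is a contradiction. Hence $a$ is admissible, for every $\ell$. Therefore $F(y/1.01)=F^\circ(y/1.01)\le(0.7+0.01)/1.01$, by convexity.

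For (c), return the tangent at $y$ if it is admissible. Otherwise, bisection finds $0\le t_1<t_2\le1$ and tangents at $t_1y$ and $t_2y$, of which only the first is admissible. Let $a$ be the convex combination of these two with $a(0)=-s$. Write $\Gamma'=2e^\Lambda$, a Lipschitz constant for $D_\ell$. Then
$$a(t_2y)\ge D_\ell(t_2y)-2\Gamma'(t_2-t_1)\|y\|,\qquad t_2\ge s/(\Gamma'\|y\|).$$
For any admissible $a'$, the affine function $a'-a$ is nonnegative at 0. Its value at $y$ is therefore at most $2\Gamma'(t_2-t_1)\|y\|/t_2$. This is at most $\zeta$ after the stated number of bisections. ∎

**Local Models.** Our iterates are pairs $z=(y,M)$ in the convex set $Z=Q\times\{M:0\preceq M\preceq I\}$. With such a pair we associate the matrix $L=\kappa I+8M$ and the Gaussian vectors $Y_j(z)=y+\Lambda^jL\xi$, for $j=0,\dots,7$. The potential function is
$$\Psi(z)=\frac1{16}\sum_{j=0}^7\omega^j\,\mathbf E\big(F^\circ(Y_j(z))-\tfrac12\big)_+ .$$
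There are several scales because a bound at scale $j+1$ allows us to sample terms at scale $j$. The function $\Psi$ is convex, and is at most $e^\Lambda$ on $Z$. By Lemma 2.1, its value at $z_0=(0,0)$ is at most $1/4$ plus a negligible amount.

A *model* consists of cheap convex functions $\hat F,\phi_0,\dots,\phi_7$ such that
$$\hat F\le F^\circ\text{ on }R\mathbf B,\qquad0\le\phi_j\le(\hat F-\tfrac12)_+,\qquad\omega^j\phi_j\text{ is }\Gamma_0\text{-Lipschitz}.\tag{2}$$
The initial model has $\hat F(y)=F(0)+g\cdot y$ and $\phi_j=0$. The potential of a model is $\hat\Psi(z)=\frac1{16}\sum_j\omega^j\mathbf E\phi_j(Y_j(z))$. It is convex, and exceeds $\Psi$ by at most a negligible amount.

The procedure PASS (see Figure 2) improves the model near a pair $p=(y,M)$. We say that $p'=(y',M')\in Z$ is *close* to $p$ if $\|y'-y\|\le\kappa$ and $8\|M'-M\|\le\kappa$.

> PASS$(p)$
>
> 1. For each $\ell$, find an admissible $a_\ell$ with $a_\ell(y)\ge D^\circ_\ell(y)-1/k$. Let $H_\ell=D_\ell^\circ-a_\ell$, so that $F^\circ=a+\sum_\ell H_\ell$ for a known affine function $a$.
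> 2. For each $j\le6$, draw $\Lambda$ independent copies of $Y_{j+1}(p)$. For each $\ell$, compute a number $h_{\ell j}$ that exceeds the largest value of $H_\ell$ on these copies by between $1/k$ and $2/k$. Set $s_{\ell j}=2h_{\ell j}/\kappa$ and $S_j=\sum_\ell s_{\ell j}$. Make $\Lambda$ independent trials of this step, and keep the one with the least $S_j$.
> 3. Set $s_{\ell7}=3s$ and $S_7=3sk$.
> 4. For each $j$, let $H_{\ell j}(u)=\min_v\{H_\ell(v)+s_{\ell j}\|u-v\|\}$. Draw $N=k^{1/4}\mathrm{poly}$ independent indices $\ell_i$ with probabilities $s_{\ell j}/S_j$, and set
> $$F_j=a+\frac{S_j}N\sum_{i=1}^N\frac{H_{\ell_ij}}{s_{\ell_ij}}-\frac{\mu S_j}{2\Gamma_0}.$$
> 5. Let $\theta=\min\{1,\ \Gamma_0/\max_j\omega^j(\|\nabla a\|+S_j)\}$. For each $j$, set $\hat F\leftarrow\max(\hat F,F_j)$ and $\phi_j\leftarrow\max(\phi_j,\theta(F_j-\frac12))$.

Figure 2: Procedure PASS.

**Lemma 2.3** PASS$(p)$ makes $O^*(k)$ calls. With high probability it produces a model such that, for every $p'$ close to $p$,
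$$\Psi(p')\le\max\{1,\Psi(p)\}\,\big(\hat\Psi(p')+\mu\big).\tag{3}$$

*Proof:* Only steps 1 and 2 make calls, and Lemma 2.2(c) bounds their number.

We first check that the result is a model. The function $H_{\ell j}$ is convex and $s_{\ell j}$-Lipschitz, and $0\le H_{\ell j}\le H_\ell$. Since $H_\ell(y)\le1/k\le s_{\ell j}$, the ratio $H_{\ell j}/s_{\ell j}$ lies in $[0,3R]$ on $R\mathbf B$. Apply (F2) with $\zeta=\mu/(2\Gamma_0)$. For a suitable $N=k^{1/4}\mathrm{poly}$, with high probability,
$$a+\sum_\ell H_{\ell j}-\frac{\mu S_j}{\Gamma_0}\le F_j\le F^\circ\quad\text{on }R\mathbf B.\tag{4}$$
Since $F_j$ is $(\|\nabla a\|+S_j)$-Lipschitz, (2) is preserved. The minimum that defines $H_{\ell j}(u)$ is attained within distance $kH_\ell(u)$ of $u$. It can be computed by (F3) and Lemma 2.2(c), and so $F_j$ is cheap.

Next we bound $\theta$. Write $\psi=\max\{1,\Psi(p)\}$. We have $a(y)\ge F^\circ(y)-1\ge-2R$. For $j\le6$, this gives
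$$\mathbf E\sum_\ell H_\ell(Y_{j+1}(p))=\mathbf EF^\circ(Y_{j+1}(p))-a(y)\le3R+16\,\omega^{-j-1}\psi .$$
Bound each maximum in step 2 by a sum. By Markov's inequality, each trial has $\omega^jS_j\le16\Lambda R\psi/(\kappa\omega)$ with probability at least $1/2$. Hence the trial that we keep satisfies this bound with high probability. The bound also holds for $j=7$, because $\omega^7k=1/\omega$. Finally,
$$16\psi\ge\mathbf E\big(a(Y_0(p))-\tfrac12\big)_+\ge\kappa\|\nabla a\|/3-3R,$$
so $\|\nabla a\|\le\Lambda R\psi/\kappa$. Together these bounds give $\theta\ge1/\psi$.

It remains to show that little is lost by passing from $H_\ell$ to $H_{\ell j}$. For $j=7$ the two are equal, by Lemma 2.2(a). For $j\le6$, let $C=\{u:H_\ell(y+u)\le h_{\ell j}\}$. The maximum of $\Lambda$ samples falls below the $0.9$-quantile with probability at most $0.9^\Lambda$. Thus, with high probability, $\Pr[\Lambda^{j+1}L\xi\in C]\ge0.9$ for every $\ell$, every $j$ and every trial.

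In this case Lemma 2.1 gives $\kappa\mathbf B\subseteq C$. If $u\in C/2$, then $u+\frac\kappa2\mathbf B\subseteq C$. Since $H_\ell\ge0$, every subgradient of $H_\ell$ at $y+u$ has norm at most $2h_{\ell j}/\kappa$. Consequently, $H_{\ell j}=H_\ell$ on $y+C/2$.

If $p'$ is close to $p$, then $\|L^{-1}(y'-y)\|\le1$ and $\|L^{-1}L'\|\le2$. By Lemma 2.1, $Y_j(p')\in y+C/2$ for every $\ell$, except with negligible probability. Now (4) and $\theta\omega^jS_j\le\Gamma_0$ give $\hat\Psi(p')\ge\theta\Psi(p')-\mu/2$, up to a negligible term. This implies (3). ∎

**The Center of a Model.** Fix a matrix $G\succeq0$ of trace 1. We will minimize
$$J(y,M)=\Psi(y,M)-\nu\langle G,M\rangle,$$
and we define $\hat J$ in the same way from $\hat\Psi$. Let $\chi=26W/(\nu\delta)$, and put
$$V(\xi)=\max_{(y,M)\in Z}\big\{\xi\cdot y-\|y\|^2/W-\chi\hat J(y,M)\big\}.$$
By strict concavity, the component $y(\xi)$ of a maximizer is unique, and it equals $\nabla V(\xi)$. Let $\bar y=\mathbf Ey(\xi)$. A pair $(y,M)\in Z$ is a *center* if $\|y-\bar y\|\le1$ and $\hat J(y,M)\le\min_Z\hat J+\nu\delta/2$.

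**Lemma 2.4** With high probability, a center can be found with $\sqrt k\cdot\mathrm{poly}$ calls.

*Proof:* In the definition of $\hat\Psi$, discard the negligible event $\|\xi\|>\sqrt m+\Lambda$. By (2) and (F2), an average over $k^{1/4}\mathrm{poly}$ samples approximates $\hat\Psi$ on $Z$ to within $1/(16\chi W)$. One evaluation of this average costs $\sqrt k\cdot\mathrm{poly}$ calls.

For a given $\xi$, (F3) now yields a pair that attains $V(\xi)$ to within $1/(4W)$. By strong concavity, its first component is within $1/2$ of $y(\xi)$. By comparison with a minimizer of $\hat J$, its value of $\chi(\hat J-\min\hat J)$ is at most $\max_{u,v\in Q}\xi\cdot(u-v)+10W$.

Average these pairs over poly independent draws of $\xi$. With high probability, the average of $y(\xi)$ is within $1/2$ of $\bar y$, and the average of $\max_{u,v\in Q}\xi\cdot(u-v)$ is at most $3W$. Since $\hat J$ is convex and $13W/\chi=\nu\delta/2$, the averaged pair is a center. ∎

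**Lemma 2.5** A pass never increases $\mathbf EV$. If the centers before and after a pass have first components more than $8\sqrt m$ apart, then the pass decreases $\mathbf EV$ by at least $\sqrt m/\Lambda$.

*Proof:* Use primes for the new model. The functions $\phi_j$ only increase, so $0\le V-V'\le e^{O(\Lambda)}$. For a unit vector $e$, Gaussian integration by parts gives
$$e\cdot(\bar y-\bar y')=\mathbf E\big[(e\cdot\xi)(V(\xi)-V'(\xi))\big].$$
The event $e\cdot\xi>\Lambda$ has negligible probability. Hence $\|\bar y-\bar y'\|\le\Lambda\,\mathbf E(V-V')+1$. Under the hypothesis, the left side is at least $6\sqrt m$. ∎

**The Long Step.** The procedure LONG-STEP (see Figure 3) moves a pair $q$ toward the center $z$. It does so only after $\Lambda$ consecutive passes that each move the center little. We call such passes *quiet*.

> LONG-STEP$(G)$
>
> Set $q\leftarrow z_0$, and let $z$ be a center. Do steps 1 and 2 a total of $\lceil\Lambda/\alpha\rceil$ times, and return $q$.
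>
> 1. Call PASS$((1-\alpha)q+\alpha z)$, and replace $z$ by a center of the new model. The pass is quiet if the first component of $z$ moved by at most $8\sqrt m$. Continue until this step has made $\Lambda$ consecutive quiet passes.
> 2. Set $q\leftarrow(1-\alpha)q+\alpha z$.

Figure 3: Procedure LONG-STEP.

**Theorem 2.6** With high probability, LONG-STEP makes $O^*(\sqrt m)$ passes and returns a pair $q$ with $J(q)\le\min_Z\hat J+\nu\delta$, where $\hat J$ refers to the final model.

*Proof:* We always have $\mathbf EV\le W+\chi\nu$ and $V\ge-\chi\hat J(z_0)\ge-\chi/3$. By Lemma 2.5, at most $\Lambda(W+\chi)/\sqrt m=O^*(\sqrt m)$ passes are not quiet. Within any $\Lambda$ consecutive passes, either one is not quiet or one is followed by an update of $q$. Since $1/\alpha=O^*(\sqrt m)$, the bound on the number of passes follows.

Every center satisfies $\hat\Psi(z)\le\hat J(z_0)+2\nu\le0.26$. We show by induction that $\Psi(q)\le1/3$; this holds for $z_0$. Consider a quiet pass at $p$, and let $p'=(1-\alpha)q+\alpha z$ for the new center $z$. By the choice of $\alpha$, $p'$ is close to $p$. By convexity,
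$$\hat\Psi(p')+\mu\le(1-\alpha)\Psi(q)+\alpha\hat\Psi(z)+2\mu\le1/3.\tag{5}$$
Thus (3) gives $\Psi(p')\le\max\{1,\Psi(p)\}/3$.

Within step 1, the next pass is made at $p'$. Since $\Psi\le e^\Lambda\le3^{\Lambda-1}$, the last of $\Lambda$ consecutive quiet passes is made at a pair with $\Psi(p)\le1$. For this pass, $p'$ is the new value of $q$. By (3) and (5), it satisfies $\Psi(p')\le1/3$ and
$$J(p')\le(1-\alpha)J(q)+\alpha\hat J(z)+2\mu.$$

Let $J^*$ be the minimum of the final $\hat J$. Since the models increase, every center has $\hat J(z)\le J^*+\nu\delta/2$. Initially $J(q)-J^*\le1$. Hence at termination
$$J(q)-J^*\le e^{-\Lambda}+\nu\delta/2+2\mu/\alpha\le\nu\delta.\qquad∎$$

## 3 Decreasing the Mean Width

If we only shrank the Gaussian toward a minimizer, then the mean width of $Q$, measured in units of that Gaussian, would grow each time the gap is reduced. We prevent this by using the matrix $M$ to stretch the Gaussian. The first lemma splits the space into two parts. In one part a body has room for a large Gaussian, and in the other its mean width is already small.

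**Lemma 3.1** Let $K$ be a convex body with centroid $\bar u$, and let $\Sigma$ be within a factor of 2 of its covariance matrix. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with eigenvalue at least $\lambda^2$. Then $w((I-\Pi)K)\le\lambda\beta m$. Furthermore, except with negligible probability, $\bar u+160\Lambda^j\Pi\xi\in K$ for $j=0,\dots,7$.

*Proof:* We have $I-\Pi\preceq\lambda^2\Sigma^{-1}$ and $\Pi\preceq\Sigma/\lambda^2$. By (F1) and (F4), the first inequality gives the bound on the mean width. The second gives $\mathbf E\|\Pi\xi\|_{K-\bar u}\le\beta/\lambda=\Lambda^{-10}$. Apply Lemma 2.1 to the set $\{\xi:\|\Pi\xi\|_{K-\bar u}\le10\Lambda^{-10}\}$. It shows that $\|\Pi\xi\|_{K-\bar u}\le5\Lambda^{-9}$ except with negligible probability. ∎

We can afford to apply this lemma only to sublevel sets of the model. The procedure IMPROVE-SUM (see Figure 4) transfers its conclusion to $F$. Each iteration does so for one weighting $G_t$ of the directions, and multiplicative weights combine the results.

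> IMPROVE-SUM
>
> Form $F^\circ$ and the initial model. For $t=1,\dots,T$:
>
> 1. Let $G_t$ be $\exp(-\delta\sum_{i<t}N_i)$, scaled to have trace 1.
> 2. Set $q_t=(y_t,M_t)\leftarrow$ LONG-STEP$(G_t)$.
> 3. Minimize $\hat F$ approximately over $Q$, so as to find $u_t\in Q$ with $\hat F(u_t)\le0.3$ or to establish that $\min_Q\hat F\ge0.2$. In the latter case, replace $F$ by $(F-0.2)/0.8$ and return.
> 4. Let $K_t=Q\cap\{\hat F\le2\}$. Compute the projection $\Pi_t$ of Lemma 3.1 for $K_t$, and set $N_t=M_t+I-\Pi_t$.
>
> Let $(y,M)$ be the average of $q_1,\dots,q_T$, and let $L=\kappa I+8M$. Replace $Q$ by $K_T$ and $F$ by $F/0.8$. Change coordinates so that $u$ stands for the old point $(y+Lu)/1.01$.

Figure 4: Procedure IMPROVE-SUM.

**Lemma 3.2** Given a normalized problem, with high probability IMPROVE-SUM multiplies the gap by $0.8$, restores (N1) and (N2), and makes $O^*(k\sqrt m)+\sqrt k\cdot\mathrm{poly}$ calls.

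*Proof:* The number of calls follows from Lemmas 2.3 and 2.4, Theorem 2.6 and (F3). On $Q$ we have $\hat F\le F$. Hence $\{F\le1\}\subseteq K_T\subseteq\cdots\subseteq K_1$, and the sets $K_t$ have the form required in (N2). If the procedure returns in step 3, then $\min F\ge0.2$, and both conditions are immediate. Assume that it does not.

Fix $t$, and let $\bar u$ be the centroid of $K_t$. Consider the pair $z=(0.9u_t+0.05\bar u,\ \Pi_t)\in Z$. We can write
$$Y_j(z)=0.9\,u_t+0.05\,(20\kappa\Lambda^j\xi)+0.05\,(\bar u+160\Lambda^j\Pi_t\xi).$$
By Lemmas 2.1 and 3.1, except with negligible probability, the two points in parentheses lie in $\{F\le1\}$ and $K_t$, respectively. In that case $\hat F(Y_j(z))\le0.27+0.05+0.1<1/2$. By (2), $\hat\Psi(z)$ is negligible, and so Theorem 2.6 gives
$$\Psi(q_t)-\nu\langle G_t,M_t\rangle\le-\nu\langle G_t,\Pi_t\rangle+2\nu\delta.$$
It follows that
$$\Psi(q_t)\le1/1600\qquad\text{and}\qquad\langle G_t,N_t\rangle\ge1-2\delta.\tag{6}$$

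By convexity, the first inequality gives $\mathbf E(F^\circ(y+L\xi)-\frac12)_+\le0.01$. Hence $F^\circ(y+L\xi)\le0.7$ with probability at least $0.95$. Lemma 2.2(b) now yields (N1).

For (N2), note that $0\preceq N_t\preceq2I$. The Golden–Thompson inequality and (6) show that iteration $t$ multiplies $\operatorname{tr}\exp(-\delta\sum_iN_i)$ by at most
$$\langle G_t,e^{-\delta N_t}\rangle\le1-\delta(1-2\delta)+2\delta^2.$$
Therefore the least eigenvalue of $\frac1T\sum_tN_t$ is at least $1-4\delta-\ln m/(\delta T)\ge1-5\delta$. In other words,
$$I-M\preceq5\delta I+\frac1T\sum_t(I-\Pi_t).$$
Considering separately the eigenvalues of $M$ above and below $1/2$, we obtain
$$L^{-2}\preceq\frac1{16}I+\frac2{\kappa^2}(I-M)\preceq\frac18I+\frac2{\kappa^2T}\sum_t(I-\Pi_t).$$
The right side is the covariance of a sum of $T+1$ independent Gaussian vectors. Support functions are subadditive and $K_T\subseteq K_t$, so (F1) and Lemma 3.1 give
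$$w(L^{-1}K_T)\le\frac W{\sqrt8}+\frac{\sqrt{2T}}\kappa\lambda\beta m=\frac W{\sqrt2}.$$
The mean width in the new coordinates is $1.01\,w(L^{-1}K_T)\le W$. ∎

To start the algorithm, add the term $2k\Gamma(\|y\|-\Gamma)_+$ to the sum. This does not change the minimum, and it ensures that
$$k\Gamma\|y\|-2k\Gamma^2\le F(y)-F(0)\le3k\Gamma\|y\|.$$
The set $\{F\le F(0)+12k\Gamma^2\}$ thus lies between the balls of radii $4\Gamma$ and $14\Gamma$, and $\min F\ge F(0)-k\Gamma^2$. Take the larger ball as $Q$, take $\Gamma/\sqrt m$ as the unit of length, and map the two values just displayed to 1 and 0. Then (N1) holds by Markov's inequality, $w(Q)\le14m$, and the gap is $13k\Gamma^2$. From here on we count the new term as one of the $k$ terms.

We call IMPROVE-SUM until the gap is at most $\eta$, which takes $O(\Lambda)$ calls, and we output the current origin. Throughout, the current unit ball lies in the original ball of radius $14\Gamma$, and the gap exceeds $\eta$ whenever the procedure is called. Hence (N3) holds at every call. Since $\sqrt k\cdot\mathrm{poly}\le k+\mathrm{poly}$, we have proved the following.

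**Theorem 3.3** There is a randomized algorithm that solves SUM with probability at least $0.9$, using $k\sqrt m\,\Lambda^{O(1)}+(m\Lambda)^{O(1)}$ calls, where $\Lambda=O(\log(2km\Gamma/\eta))$.

## 4 Packing, Covering and the General Problem

We return to the problem of the introduction, in the general form considered in [22].

GENERAL: $\exists?\,x\in P^1\times\cdots\times P^k$ such that $\sum_\ell A^\ell x^\ell\le b$, where $A$ and $b$ have arbitrary signs.

Given a tolerance vector $d>0$, a point $x\in P$ is $\epsilon$-approximate if $Ax\le b+\epsilon d$. We assume that we know a bound $\rho\ge1$ on the width $\max_i\max_{x\in P}|a_ix-b_i|/d_i$. Packing is the case $d=b$. Covering is the case in which the rows are negated and $d=|b|$, so that (1) becomes a maximization routine. In both cases any $\rho\ge1$ that bounds the usual width will do.

Theorem 3.3 produces only a dual point. To recover a primal solution, we perturb each block independently. After this perturbation, a nearly optimal dual point determines the contribution of all but $O(m)$ blocks.

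**Theorem 4.1** Let $0<\epsilon<1$, and suppose that (1) is solved exactly. There is a randomized algorithm that returns either an $\epsilon$-approximate solution of GENERAL, or a vector $y\ge0$ with $\min_{x\in P}y^tAx>y^tb$, which proves that there is no exact solution. Its expected number of calls to (1) is
$$\big(k\sqrt m+m^{O(1)}\big)\log^{O(1)}(2km\rho/\epsilon).$$
In particular, this bound holds for fractional packing and fractional covering.

*Proof:* Scale the rows so that $d=\mathbf 1$. With one call per block, translate each block so that it contains 0. After doubling $\rho$, all coordinates of $b$ and of every $A^\ell x^\ell$ lie in $[-\rho,\rho]$. Let $\gamma=\rho\sqrt m$, and define
$$V^\ell=\{v:A^\ell x^\ell\le v\le\rho\mathbf 1\text{ for some }x^\ell\in P^\ell\},\qquad g_\ell(y)=\max_{v\in V^\ell}(-y\cdot v).$$
The function $g_\ell$ is convex and $\gamma$-Lipschitz. A call to (1) at the positive part $y_+$ gives a maximizer $v$ together with a witness $x^\ell$: take $A^\ell x^\ell$, and raise to $\rho$ the coordinates in which $y$ is negative.

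Let $\theta=\epsilon/(1000k^2)$. Choose $\sigma$, $r$ and $\eta$, in this order, as sufficiently large fixed powers of $\epsilon/(2km\rho)$. Draw independent standard Gaussians $\xi_1,\dots,\xi_k$. With probability at least $0.99$, we have $\sum_\ell\|\xi_\ell\|\le100k\sqrt m$. Put
$$F(y)=b\cdot y+\max_{\|u\|\le(k+2)\gamma}\big(u\cdot y-\tfrac12\|u\|^2\big)+\sum_\ell g_\ell(y+\sigma\xi_\ell).$$
The gradient of the middle term is the projection of $y$ onto the ball of radius $(k+2)\gamma$. The other terms together are $(k+1)\gamma$-Lipschitz. Hence $F$ has a minimizer $y^*$, of norm at most $(k+1)\gamma$, and
$$y^*=\sum_\ell v^*_\ell-b,\quad\text{where }v^*_\ell\in V^\ell\text{ attains }g_\ell(y^*+\sigma\xi_\ell).\tag{7}$$
The function $F$ is 1-strongly convex on $y^*+\mathbf B$. Theorem 3.3, with accuracy $\eta^2/2$, therefore gives a point $y$ with $\|y-y^*\|\le\eta$.

Suppose first that $\|y\|>\epsilon/3$. For any $v_\ell\in V^\ell$, (7) gives $(y^*+\sigma\xi_\ell)\cdot(v_\ell-v_\ell^*)\ge0$. Summing over $\ell$, we get
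$$y\cdot\Big(\sum_\ell v_\ell-b\Big)\ge\|y^*\|^2-2\gamma\sigma\sum_\ell\|\xi_\ell\|-(k+1)\gamma\eta>0.$$
Given $x\in P$, obtain $v_\ell$ from $A^\ell x^\ell$ by raising to $\rho$ the coordinates in which $y$ is negative. Since $b\le k\rho\mathbf 1$, we have $y_+\cdot(Ax-b)\ge y\cdot(\sum_\ell v_\ell-b)>0$. So $y_+$ is the required certificate.

Now suppose that $\|y\|\le\epsilon/3$. Find $v_\ell$ attaining $g_\ell(y+\sigma\xi_\ell)$. Draw a fresh standard Gaussian $\xi$, and define
$$\Delta_\ell(u)=g_\ell(u+\sigma\xi_\ell+r\xi)+g_\ell(u+\sigma\xi_\ell-r\xi)-2g_\ell(u+\sigma\xi_\ell)\ge0.$$
Call block $\ell$ *light* if $\Delta_\ell(y)\le r\theta$, and *heavy* otherwise. Classifying all blocks takes $O(k)$ calls.

Bound one of the first two terms of $\Delta_\ell(y)$ from below using $v_\ell$, and the other using $v^*_\ell$. Doing this in both orders gives
$$\Delta_\ell(y)\ge r\,|\xi\cdot(v_\ell-v^*_\ell)|-2\gamma\eta.$$
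With probability at least $0.99$, we have $|\xi\cdot(v_\ell-v_\ell^*)|\ge\|v_\ell-v^*_\ell\|/(100k)$ for all $\ell$. Since $2\gamma\eta\le r\theta$, every light block then has $\|v_\ell-v^*_\ell\|\le\epsilon/(5k)$.

Next we count the heavy blocks. With probability at least $0.99$, $\|\xi\|^2\le100m$; condition on such a $\xi$. The Hessian of $\mathbf Eg_\ell(\cdot+\sigma\xi_\ell)$ has norm at most $\gamma/\sigma$. So for a fixed $u$, we have $\mathbf E\Delta_\ell(u)\le100mr^2\gamma/\sigma$. By Markov's inequality and the choice of $r$, each of the events $\Delta_\ell(u)\ge r\theta/2$ has probability at most $\sqrt r/k$. They are independent, so at least $5m$ of them occur with probability at most $r^{5m/2}$.

Each $\Delta_\ell$ is $4\gamma$-Lipschitz, and $\mathbf B$ has a net of spacing $r\theta/(8\gamma)$ with at most $r^{-2m}$ points. By a union bound over the net, there are fewer than $5m$ heavy blocks, except with probability $\sqrt r$.

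Let $b'=b-\sum_{\ell\text{ light}}v_\ell$. By (7), the set $V'=\sum_{\ell\text{ heavy}}V^\ell$ is within distance $\|y^*\|+\epsilon/5\le0.6\epsilon$ of $b'$. This distance equals $\max_{\|u\|\le1}\min_{v\in V'}u\cdot(v-b')$. Compute it to within $0.1\epsilon$ by the ellipsoid method, using $O^*(m^{O(1)})$ calls. As in [16], the method would have made the same run on the convex hull of the points that these calls returned. That hull therefore contains a point within $\epsilon$ of $b'$. The corresponding convex combination of witnesses, together with the witnesses of the light blocks, is a point $x\in P$ with $Ax\le b+\epsilon\mathbf 1$.

The whole attempt succeeds with probability more than $1/2$, and its output can be checked with $k$ further calls. We abandon any attempt that exceeds its bound on calls, and repeat until one succeeds. ∎

## 5 A Lower Bound

We now show that the term $k\sqrt m$ cannot be improved by more than logarithmic factors. The notation in this section is independent of that in the previous ones. Let $m=2n$ with $256\ln k\le m\le k$, and set
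$$\tau=8\sqrt{\frac{\ln k}m},\qquad T=\Big\lfloor\frac1{2\tau}\Big\rfloor,\qquad\delta=\frac1{mT},\qquad s=\frac{2\tau T}m.$$
Note that $T\ge1$ and $2\tau s\le\delta$.

Choose uniformly at random, and independently, orthonormal vectors $v_1,\dots,v_T\in\mathbf R^n$ and distinct blocks $\ell_0,\dots,\ell_T$. Put $v_{T+1}=0$. We assign affine functions on $\mathbf R^n$ to the blocks. Every block receives the zero function and the *wall* functions $g\cdot u-s$, for all $g$ in
$$\mathcal G=\{g:\|g\|\le1,\ |g\cdot v_j|\le\tau\text{ for }j=1,\dots,T\}.$$
In addition, block $\ell_j$ receives the *link* $c_j$, where
$$c_0(u)=2/m-v_1\cdot u,\qquad c_j(u)=(v_j-v_{j+1})\cdot u-\delta\quad(1\le j\le T).$$

The function $g\cdot u+e$ corresponds to the point $(2-e)\mathbf 1-(g,-g)\in[0,4]^m$. For $y=(y',y'')\ge0$ with coordinate sum 1, this point has cost $2-(g\cdot u+e)$, where $u=y'-y''$. Let $P^\ell$ be the convex hull of the points of block $\ell$, let $A^\ell=I$, and let $b=(2k-1/m)\mathbf 1$. This is a packing problem of width at most 3, which we call the *complete* instance. The *broken* instance is the same, except that $c_T$ is omitted.

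The subroutine returns the point of a function of largest value at $u$. In case of a tie it prefers the zero function, and then the wall function with $\|g\|$ least.

**Lemma 5.1** The complete instance has an exact solution. If $\epsilon\le1/(2km)$, then the broken instance has no $\epsilon$-approximate solution.

*Proof:* The links sum to the constant $1/m$. Choosing all of the links, and the zero function in every other block, gives $Ax=b$.

For the broken instance, let $u=\frac2m\sum_jv_j$. Since $\|u\|_1\le1$, this vector has the form $y'-y''$ for some $y\ge0$ with coordinate sum 1. Every function other than $c_T$ is at most 0 at $u$. Hence $y^tAx\ge2k>(1+\epsilon)y^tb$ for all $x\in P$. ∎

**Theorem 5.2** Let $m$ be even, $256\ln k\le m\le k$, and $\epsilon\le1/(2km)$. Every randomized relaxed decision procedure for fractional packing is expected to make $\Omega(k\sqrt{m/\log k})$ calls to (1) on some instance of width at most 3. The same bound holds for the worst-case number of calls of a procedure that is correct with probability $2/3$.

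*Proof:* The first claim follows from the second by stopping the procedure at three times its expected number of calls. For the second, fix the random bits of a procedure that makes at most $kT/200$ calls. We show that it cannot distinguish the two instances.

We run the procedure against a simulated subroutine, which proceeds in stages $t=0,1,\dots,T$. In stage $t$, the simulation answers as though $\mathcal G$ had only the constraints for $v_1,\dots,v_t$, and the only links were $c_0,\dots,c_{t-1}$. A call to block $\ell_t$ ends stage $t$, and is answered by the rule of stage $t+1$. The simulation stops if stage $T$ ends.

Consider a call at $u$ that is answered by the rule of stage $t$, and let $z$ be the component of $u$ orthogonal to $v_1,\dots,v_t$. Say that the call is *generic* if $|v_j\cdot z|\le\tau\|z\|$ for all $j>t$. In the simulation, $u$ does not depend on these $v_j$, and each of them is uniform on a sphere in dimension at least $m/4$. Hence all calls are generic except with probability at most $k^3e^{-m\tau^2/8}=k^{-5}$.

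We claim that the true subroutine gives the simulated answer to a generic call, in both instances. The least-norm maximizer over the relaxed set $\mathcal G$ is the sum of a vector in the span of $v_1,\dots,v_t$ and a multiple of $z$ of norm at most 1. It therefore lies in $\mathcal G$, and is the least-norm maximizer there as well. The block being called is not $\ell_t$. For $j>t$,
$$c_j(u)\le2\tau\|z\|-\delta\le2\tau(\|z\|-s)\le\max\{0,\|z\|-s\}.$$
The right side is attained by the zero function or by the wall function with $g=z/\|z\|$. So $c_j$ is not returned, and the claim follows.

At the start of stage $t$ of the simulation, $\ell_t$ is uniform among at least $k/2$ blocks, and no answer depends on it until the stage ends. The stage therefore ends within $k/100$ calls with probability at most $1/50$. If all $T+1$ stages end within $kT/200$ calls, then at least half of them are this short. By Markov's inequality, this has probability at most $1/25$.

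Thus the procedure receives the same answers on the two instances with probability at least $1-1/25-k^{-5}$. By Lemma 5.1, they require different outputs. If one of the two is chosen uniformly at random, then the procedure is correct with probability less than $2/3$. Since $T=\Omega(\sqrt{m/\log k})$, the theorem follows. ∎

## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. In *Proceedings of STOC*, 2007.

[2] P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv preprint, 2025.

[3] D. Blankenburg. Resource sharing revisited: local weak duality and optimal convergence. In *Proceedings of ESA*, 2022.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *Proceedings of NeurIPS*, 2019.

[5] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *Proceedings of SODA*, 2020.

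[6] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[7] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *Proceedings of NeurIPS*, 2020.

[8] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. In *Proceedings of COLT*, 2021.

[9] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. Assoc. Comput. Mach.*, 42:488–499, 1995.

[10] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[11] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In *Proceedings of NeurIPS*, 2022.

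[12] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. Assoc. Comput. Mach.*, 38:1–17, 1991.

[13] M. D. Grigoriadis and L. G. Khachiyan. Coordination complexity of parallel price-directive decomposition. *Mathematics of Operations Research*, 21:321–340, 1996.

[14] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[15] A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying sums of norms. In *Proceedings of FOCS*, 2023.

[16] N. Karmarkar and R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In *Proceedings of FOCS*, 1982.

[17] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM J. on Computing*, 44:1154–1172, 2015.

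[18] V. Kolmogorov. Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.

[19] Y. T. Lee and A. Sidford. Path finding methods for linear programming. In *Proceedings of FOCS*, 2014.

[20] E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. *International Mathematics Research Notices*, 2015.

[21] D. Müller, K. Radke, and J. Vygen. Faster min-max resource sharing in theory and practice. *Mathematical Programming Computation*, 3:1–35, 2011.

[22] S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. Technical Report 999, School of Operations Research and Industrial Engineering, Cornell University, 1992.

[23] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. In *Proceedings of FOCS*, 1989.

[24] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Proceedings of NeurIPS*, 2016.
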